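# Predicting the Value of Collaboration in Grouped Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In grouped bandits, groups with overlapping feasible arm sets pool their observations, and a joint strategy is judged by the regret of its worst group. Blanchard and Goyal gave an algorithm that attains the minimax value of this regret up to logarithmic factors. We ask whether the value itself can be read off the arm sets. For long horizons it can: we give a closed formula, in which only containment between arm sets matters. For arbitrary horizons we give a formula that is correct within a factor $\widetilde O(k^{1/3})$, where $k$ is the largest number of arms of a group. The exponent $1/3$ is optimal unless P = NP. Indeed, it is NP-hard to distinguish set systems where collaboration is essentially useless from those where it is essentially as good as sharing every arm. Nevertheless, a greedy rule attains the value up to logarithmic factors without any group knowing the arms of another.

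## 1 Introduction

A bandit algorithm learns by pulling arms that may be suboptimal. When it serves several populations, the cost of these pulls can fall very unevenly [RSVW18, JKL20]. The *grouped bandit* model of Baek and Farias [BF24] isolates this issue: each group $g\in\mathcal G$ may only pull arms in a set $\mathcal A_g\subseteq\mathcal A$, and all observations are public. Blanchard and Goyal [BG25] proposed to minimize the *collaborative regret*, the expected maximum of the groups' regrets. Their algorithm Col-UCB repeatedly solves a linear program over the whole set system. It attains the minimax value $\mathcal R_T$ over $T$ rounds up to logarithmic factors.

This guarantee does not say how large $\mathcal R_T$ is. With $k=\max_g|\mathcal A_g|$, it can be about $\sqrt{kT}$, which the groups achieve on their own. It can also be about $\sqrt{T|\mathcal A|/|\mathcal G|}$, the value when every group has every arm. The combinatorial bounds in [BG25] need not match, and they optimize over exponentially many sets. Groups deciding whether to collaborate would therefore ask:

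*Given the feasible sets, can one tell what collaboration is worth? And must anyone know these sets in order to obtain that value?*

**Our Contributions.** Call an arm of $g$ *residual* if it lies in no group whose arm set is strictly contained in $\mathcal A_g$. For all horizons above an explicit polynomial threshold, we show that
$$\mathcal R_T=\widetilde\Theta\big(\sqrt{\kappa T}\big),\qquad \kappa=\max_{g\in\mathcal G}\frac{\text{number of residual arms of }g}{\text{number of groups with arm set }\mathcal A_g},$$
apart from an additive $O(\log T)$ term (Corollary 3). Overlap without containment thus has no lasting worst-case benefit. For arbitrary horizons, a closed formula determines $\mathcal R_T$ within $\widetilde O(k^{1/3})$ (Theorem 2).

No polynomial-time method improves this exponent unless P = NP, because the two extremes above are NP-hard to tell apart (Theorem 4). The same construction shows that both combinatorial bounds of [BG25] can be polynomially loose on a single set system (Theorem 5).

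Finally, no planner is needed. A rule in which each group sees only the public records of its own arms matches the minimax and instance-dependent guarantees of Col-UCB up to logarithmic terms (Theorem 6).

**Related works.** The closest work is [BG25]. We use its model, its linear program, and its finding that this program governs the regret. To our knowledge, the complexity of evaluating $\mathcal R_T$ has not been studied. Agents with different arm sets also appear in [YCH+22, GWZH24], under other objectives. For agents facing a common set of arms, individual regret is studied in [BM19, BLM24].

The nearest analogue of our question is in learning with feedback graphs. There the long-horizon regret is governed by the independence number [MS11, ACG+17], so it is already hard to approximate. Kocák and Carpentier [KC23] characterize all horizons, and our column helpers in Section 4 resemble their costly hub action. Acyclic subgraphs appear in the upper bounds of [ACG+17]. Grouped bandits behave differently: the long-horizon value is easy to compute, hardness arises only at shorter horizons, and acyclic subgraphs can determine the true rate.

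Our algorithms use successive elimination [EMM06], in one case with confidence levels in the style of [AB09, AO10]. The greedy rule is related to greedy load balancing [ANR95]. Its analysis borrows a case distinction from parallel iterative matching [AOST93].

**Outline.** Section 2 gives the model and Section 3 states the results. Section 4 describes the hardness construction, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Formal setup and preliminaries

Each group has at least two arms, each arm belongs to some group, and different groups may have the same arm set. In each of $T\ge2$ rounds, every group $g$ pulls an arm $a_g(t)\in\mathcal A_g$. A pull of $a$ returns an independent reward with unknown mean $\mu_a\in[0,1]$, and all rewards are published after the round. Rewards are either Bernoulli or unit-variance Gaussian. All results hold for both models.

Let $\Delta_{g,a}=\max_{b\in\mathcal A_g}\mu_b-\mu_a$, and define
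$$\mathrm{MaxReg}_T(\mathsf{ALG};\mu)=\mathbb E\Big[\max_{g}\sum_{t=1}^T\Delta_{g,a_g(t)}\Big],\qquad \mathcal R_T=\inf_{\mathsf{ALG}}\sup_{\mu}\mathrm{MaxReg}_T(\mathsf{ALG};\mu).$$
The first round alone gives $\mathcal R_T\ge1/2$. Let $\deg(a)$ be the number of groups containing $a$, and let $N=\max(3,|\mathcal A|,|\mathcal G|,T)$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and tildes hide powers of $\log N$.

An arm $a\in\mathcal A_g$ is *$\epsilon$-optimal* for $g$ if $\Delta_{g,a}\le\epsilon$. It is *in contention* if it is $\epsilon$-optimal for a group with at least two $\epsilon$-optimal arms. Write $\mathcal C(\epsilon;\mu)$ for the set of arms in contention. The program of [BG25] is
$$M(\epsilon;\mu)=\max_{x\ge0}\Big\{\min_{a\in\mathcal C(\epsilon;\mu)}\sum_{g:\,a\in\mathcal A_g}x_{g,a}\ :\ \sum_{a\in\mathcal A_g}\max(\Delta_{g,a},\epsilon)\,x_{g,a}\le1\ \text{ for all }g\Big\},$$
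with value $\infty$ if $\mathcal C(\epsilon;\mu)$ is empty. Summing over a nonempty set $S\subseteq\mathcal C(\epsilon;\mu)$ gives
$$|S|\,M(\epsilon;\mu)\le\sum_{g:\,\mathcal A_g\cap S\ne\emptyset}\ \max_{a\in\mathcal A_g\cap S}\frac1{\max(\Delta_{g,a},\epsilon)}.\tag{1}$$

For $\epsilon\in(0,1]$, set
$$M^\star(\epsilon)=\inf_\mu M(\epsilon;\mu),\qquad \Psi(\epsilon)=\epsilon^3TM^\star(\epsilon),\qquad \epsilon_T=\sup\{\epsilon\in(0,1]:\Psi(\epsilon)\le1\}.$$
We have $1/k\le M^\star(\epsilon)\le|\mathcal G|/(\epsilon|\mathcal A|)$, by taking $x\equiv1/k$ and constant $\mu$ respectively. In particular $\epsilon_T>0$.

Since $M(\theta\epsilon;\theta\mu)=M(\epsilon;\mu)/\theta$ for $\theta\in(0,1]$, the function $\Psi(\epsilon)/\epsilon^2$ is non-decreasing. Hence, for $K\ge1$,
$$\Psi(\epsilon)\le K\ \Rightarrow\ \epsilon_T\ge\epsilon/\sqrt K,\qquad\qquad \Psi(\epsilon)\ge1/K\ \Rightarrow\ \epsilon_T\le\epsilon\sqrt K,\tag{2}$$
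and also
$$\frac1{z^2M^\star(z)}\le\frac{T\epsilon_T^2}{z}\qquad\text{for }z\in(\epsilon_T,1].\tag{3}$$

The next lemma is a variant of the characterization in [BG25]. We prove it in Appendix A, since we need a version without multiplicative factors of $\log T$.

**Lemma 1.** $\ T\epsilon_T\lesssim\mathcal R_T\lesssim T\epsilon_T\sqrt{\log|\mathcal A|}+\log T$.

What remains is to understand the infimum over $\mu$ in $M^\star$.

## 3 Main results

### 3.1 Closed-form collaborative regret bounds

The residual arms and the multiplicity of a group $g$ are
$$\mathcal P_g=\mathcal A_g\setminus\bigcup_{h:\,\mathcal A_h\subsetneq\mathcal A_g}\mathcal A_h,\qquad m_g=|\{h:\mathcal A_h=\mathcal A_g\}|.$$
Let $d_{g,1}\le d_{g,2}\le\cdots$ be the degrees of the arms in $\mathcal P_g$. For $c\ge1$, define
$$F_T(c)=\max_{g\in\mathcal G}\ \max_{1\le s\le|\mathcal P_g|}\ \min\Big\{T,\ \sqrt{\frac{sT}{m_g}},\ \Big(\frac{c\,T^2}{d_{g,s}}\Big)^{1/3}\Big\}.$$
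The second term is the regret when the copies of $g$ explore $s$ arms by themselves. The third is the regret when other groups explore these arms at unit cost per pull.

**Theorem 2.** *For every set system and every $T\ge2$,*
$$F_T(1)\lesssim\mathcal R_T\lesssim F_T(k)\sqrt{\log|\mathcal A|}+\log T.$$
*Since $F_T(k)\le k^{1/3}F_T(1)$, the quantity $1+F_T(1)$ is a polynomial-time $\widetilde O(k^{1/3})$-approximation of $\mathcal R_T$.*

The lower bound is a special case of the one in [BG25], with all relevant arms inside one group. The new content is that this case is always within $\widetilde O(k^{1/3})$ of the worst. For bounded $k$, the theorem gives the rate at every horizon. For long horizons, it gives the rate for every set system.

**Corollary 3.** *Let $\kappa=\max_g|\mathcal P_g|/m_g$ and $d=\max_a\deg(a)$. For every $T\ge2$, we have $\mathcal R_T\lesssim\sqrt{\kappa T\log|\mathcal A|}+\log T$. If $T\ge\kappa^3d^2$, then also $\mathcal R_T\gtrsim\sqrt{\kappa T}$.*

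The proofs are in Appendix B. If no group's arm set is contained in another's, then $\kappa=k$, however much the sets overlap.

Enlarging the groups can even destroy the benefit of collaboration. Take one group with $k\ge4$ arms, together with $k/2$ groups that partition these arms into pairs. Then $\kappa=2$. After one common new arm is added to every pair, $\kappa=k$.

### 3.2 Hardness of approximating the collaborative regret

The factor $k^{1/3}$ cannot be improved efficiently.

**Theorem 4.** *Fix $\gamma\in(0,1/6)$. Given a set system and a horizon $T$, it is NP-hard to distinguish between*
$$\mathcal R_T\ge k^{-\gamma}\sqrt{kT}\qquad\text{and}\qquad\mathcal R_T\le k^{\gamma}\sqrt{T|\mathcal A|/|\mathcal G|}.$$
*This holds on inputs with $|\mathcal A|,|\mathcal G|\le T\le k^3$ for which the ratio of the two square roots is of order $k^{1/3}$. Consequently, for every $\gamma'>0$, approximating $\mathcal R_T$ within $k^{1/3-\gamma'}$ is NP-hard.*

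We next compare with the bounds of [BG25]. A *cover* of a nonempty set $S\subseteq\mathcal A$ is a set of groups whose union $U$ of arms contains $S$. They define three quantities:

- $|S|H^1(S)$ is the number of groups that meet $S$.
- $|S|H^{2-}(S)$ is the smallest size of a cover of $S$.
- $|S|H^{2+}(S)$ is the minimum, over covers of $S$, of the number of groups that meet $S$ and are contained in $U$.

Let $\bar H_T^\pm=\min_S\{H^1(S)+H^{2\pm}(S)^{3/2}\sqrt T\}$. Their Theorem 2 places $\mathcal R_T$ between $\min\{T,T^{2/3}/(\bar H_T^+)^{1/3}\}$ and $T^{2/3}/(\bar H_T^-)^{1/3}$, up to logarithmic factors. Neither expression is the true rate in general.

**Theorem 5.** *For infinitely many $k$, there are a set system and a horizon with $N\le k^3$ such that*
$$\frac{T^{2/3}}{(\bar H_T^+)^{1/3}}\lesssim k^{4/3},\qquad \mathcal R_T=\widetilde\Theta(k^{3/2}),\qquad \frac{T^{2/3}}{(\bar H_T^-)^{1/3}}\gtrsim k^{5/3}.$$

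Both theorems are proved in Appendix C.

### 3.3 An algorithm that does not know the set system

Suppose now that group $g$ knows only $\mathcal A_g$, $T$ and $N$. Any upper bound on $N$ can be used in its place throughout. Each arm has a public record consisting of its past rewards and $J=\lceil\log_2T\rceil$ one-bit flags. A group can read the records and raise the flags of its own arms only.

Let $z_j=2^{-j}$. For each *level* $0\le j<J$, let $q_j=\lceil2^{13}z_j^{-2}\log N\rceil$, and let $\hat\mu_a^j$ be the mean of the first $q_j$ rewards of arm $a$. Each group has candidate sets $S_g^0=\mathcal A_g$ and
$$S_g^{j+1}=\Big\{a\in S_g^j:\ \hat\mu_a^j\ge\max_{b\in S_g^j}\hat\mu_b^j-z_j/4\Big\}.\tag{4}$$
A singleton is left unchanged by (4), so updating it needs no samples.

At level $j$, the *rank* of $a\in\mathcal A_g$ for $g$ is the largest $i\le j$ with $a\in S_g^i$. An arm is *open* at level $j$ if its $j$-th flag is raised and it has fewer than $q_j$ samples. All groups start at level $0$.

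> **Algorithm 1: Col-Greedy, for group $g$ in round $t$.** All groups complete step 1 before step 2.
>
> 1. Let $j$ be the current level of $g$, and skip this step if $j=J$. If $|S_g^j|\ge2$, raise the $j$-th flag of every arm in $S_g^j$. If $|S_g^j|=1$, or if all arms in $S_g^j$ have at least $q_j$ samples, move to level $j+1$ and repeat this step.
> 2. Let $j=t\bmod J$. Suppose that $g$ has reached level $j$ and has an arm that is open at level $j$. Let $i$ be the highest rank of such an arm. With probability $2^{i-j}$, pull an open arm of rank $i$, chosen proportionally to its number of missing samples.
> 3. If no arm was pulled in step 2, pull any arm of the current candidate set.

In words, a group serves the requests that are cheapest for itself, at a rate that keeps its expected cost at level $j$ below $z_j$.

**Theorem 6.** *For every $\mu$ and every integer $\ell\ge0$,*
$$\mathrm{MaxReg}_T(\textsf{Col-Greedy};\mu)\lesssim\log^3N\sum_{j<\ell}\frac{1}{z_j^2M(z_j;\mu)}+z_\ell T+\log^4N.$$
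*In particular, $\sup_\mu\mathrm{MaxReg}_T(\textsf{Col-Greedy};\mu)\lesssim\mathcal R_T\log^{3/2}N+\log^4N$.*

The proof is in Appendix D. The instance-dependent benchmark of [BG25] is $R=\int_\epsilon^1\frac{dz}{z^3M(z;\mu)}$, where $\epsilon$ solves $\int_\epsilon^1\frac{dz}{z^4M(z;\mu)}=T$. To compare, take the least $\ell$ with $z_\ell\le\epsilon$. Then $z_\ell T\le R$. Since $M(\cdot;\mu)$ is non-increasing, the sum in Theorem 6 is $O(R+1/M(1;\mu))$. The term $1/M(1;\mu)$ is the burn-in time of Col-UCB, up to a logarithm.

## 4 Proof sketch for Theorem 4

Let $n\ge8$ be a cube, and set $m=n^{2/3}$ and $T=n^{7/3}$. Given a loopless digraph $\Gamma$ on $[n]$, we build the following *grid system*. Its arms are the $n^2$ *cells* of an $n\times n$ grid, together with *guards* $w_0,w_1,\dots,w_n$. Its groups are:

- for each $u\in[n]$, one *owner*, whose arms are row $u$ and the guards $w_v$ with $u\to v$ in $\Gamma$;
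- for each $u\in[n]$, $m$ *row helpers*, whose arms are row $u$ and $w_u$;
- for each column, $m$ *column helpers*, whose arms are that column and $w_0$.

Thus $n<k<2n$, $|\mathcal A|=n^2+n+1$ and $|\mathcal G|=n+2nm$. It follows that $|\mathcal A|,|\mathcal G|\le T\le k^3$ and
$$\sqrt{T|\mathcal A|/|\mathcal G|}\asymp n^{4/3},\qquad\sqrt{kT}\asymp n^{5/3}.\tag{5}$$

Let $\beta$ be the largest size of a vertex set that induces no directed cycle, where two opposite arcs count as a cycle. A vertex set $I$ has *depth at most $h$* if some map $\phi:I\to\{0,\dots,h-1\}$ strictly decreases along every arc inside $I$.

**Lemma 7.** *Suppose that some set of $\beta$ vertices has depth at most $h$, with $\beta h\le n$. Then the grid system satisfies $T\epsilon_T\asymp\beta^{1/3}n^{4/3}$.*

A row is expensive to explore only if its owner needs it while its row helpers prefer their guard. This forces $w_u$ to have a larger mean than every $w_v$ with $u\to v$. The expensive rows therefore form an acyclic set. Conversely, any acyclic set of small depth can be made expensive. The column helpers must then divide their budget among $\beta$ rows, which produces the factor $\beta^{1/3}$.

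When $\Gamma$ is symmetric, $\beta$ is the independence number. As it ranges from $1$ to $n$, the regret ranges over the whole interval in (5).

## 5 Conclusion

At long horizons, the value of collaboration is determined by how the arm sets are nested. At general horizons it can be approximated efficiently within $\widetilde O(k^{1/3})$, and within no smaller power of $k$ unless P = NP. Obtaining the value is easier than predicting it, since a local greedy rule suffices. We have not optimized the logarithmic factors. It would also be interesting to know when the flags of Col-Greedy can be dropped.

## A Proof of the reduction to the linear program

We draw an infinite table of rewards for each arm in advance. Successive pulls read successive entries, with simultaneous pulls ordered by group index. For any choice of sample sizes $q_j$, the sets (4) depend only on this table.

Call level $j$ *accurate* if $|\hat\mu_a^j-\mu_a|\le z_j/32$ for all $a$. By the subGaussian tail bound,
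$$\mathbb P(\text{level }j\text{ is not accurate})\le2|\mathcal A|\exp(-q_jz_j^2/2^{11}).\tag{6}$$
Let $Q_j$ be the union of those sets $S_g^j$ that have at least two elements.

**Lemma 8.** *Suppose that all levels below $j$ are accurate. Then $Q_j\subseteq\mathcal C(z_j;\mu)$. Moreover, if $a$ has rank $i$ for $g$ at level $j$, then*
$$\Delta_{g,a}\le z_i\le8\max(\Delta_{g,a},z_j).$$

*Proof.* At an accurate level $i$, differences of means are estimated within $z_i/16$. Optimal arms therefore survive. A surviving arm has gap at most $z_i/4+z_i/16\le z_{i+1}$, and an eliminated arm has gap at least $z_i/4-z_i/16\ge z_i/8$.

Hence all arms of $S_g^i$ are $z_i$-optimal for $i\le j$. This gives the inclusion and the first inequality. The second inequality is trivial if $i=j$. Otherwise it holds because $a$ was eliminated at level $i$. ∎

**Proof of Lemma 1, lower bound.** Let $\epsilon\in(0,1]$, and suppose that some strategy has collaborative regret at most $\epsilon T/32$ on every instance. We show that $\Psi(\epsilon)\ge1/16$. By (2), this gives $\epsilon_T\le4\epsilon$, and hence $\mathcal R_T\ge T\epsilon_T/128$.

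Fix $\mu$ and run the strategy on the means $\nu=3/8+\mu/4$. Let $y_{g,a}$ be the expected number of pulls of $a$ by $g$. With gaps computed under $\mu$,
$$\sum_{a\in\mathcal A_g}\max(\Delta_{g,a},\epsilon)\,y_{g,a}\le4\cdot\frac{\epsilon T}{32}+\epsilon T\le2\epsilon T.$$

Take $a\in\mathcal C(\epsilon;\mu)$ and a group $g$ in which it is in contention. Let $p=\max_{b\in\mathcal A_g\setminus\{a\}}\nu_b$, so that $|\nu_a-p|\le\epsilon/4$. Define $\nu^\pm$ by changing the mean of $a$ to $p\pm\epsilon/8\in[1/4,3/4]$.

By the regret guarantee, the expected fraction of rounds in which $g$ pulls $a$ is at least $3/4$ under $\nu^+$ and at most $1/4$ under $\nu^-$. So under one of these instances, the law of the history is at total variation distance at least $1/4$ from its law under $\nu$. By Pinsker's inequality, the KL divergence of the law under $\nu$ from that law is at least $1/8$.

In either reward model, each pull of $a$ contributes at most $\frac{16}3(3\epsilon/8)^2\le\epsilon^2$ to this divergence. Thus $\sum_gy_{g,a}\ge1/(8\epsilon^2)$. The point $x=y/(2\epsilon T)$ now shows that $M(\epsilon;\mu)\ge1/(16\epsilon^3T)$. ∎

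**Proof of Lemma 1, upper bound.** Let $\Lambda=\log(2|\mathcal A|)$ and $\bar\epsilon=\max(\epsilon_T\sqrt\Lambda,1/T)$. We may assume $\bar\epsilon<1$, since $\mathcal R_T\le T$. In this proof only, let $J$ be the least integer with $z_J\le\bar\epsilon$, and let
$$q_j=\lceil2^{11}z_j^{-2}\log(2|\mathcal A|4^{J-j})\rceil,\qquad L_j=8q_j/M^\star(z_j).$$

A planner takes all groups through the levels $j=0,\dots,J-1$ together, until time runs out. At level $j$, the *price* $c_{g,a}$ is $z_i$, where $i$ is the rank of $a$ for $g$. The planner looks for a fractional assignment of $q_j$ pulls of each arm in $Q_j$ in which every group pays at most $L_j$. If there is none, it stops.

Otherwise, Lemma 9 gives an integral assignment in which every group pays at most $L_j+1$. All prices are at least $z_j$, so these pulls take at most $(L_j+1)/z_j$ rounds. In its spare rounds, group $g$ pulls an arm of $S_g^j$, at price $z_j$. Each group thus pays at most $2(L_j+1)$ at level $j$. After a stop, or on reaching level $J$, each group plays from its current candidate set.

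Let $j_0$ be the first inaccurate level, with $j_0=J$ if there is none. By Lemma 8, a rescaled optimal solution of $M(z_j;\mu)$ is a valid fractional assignment at every level $j\le j_0$. The planner therefore does not stop at these levels. By the same lemma, the gap of any pull is at most its price plus $z_{j_0}$, and the final candidates have gap at most $z_{j_0}$. So every group has regret at most
$$2\sum_{j<J}(L_j+1)+z_{j_0}T.$$

By (6), $\mathbb E z_{j_0}\le z_J+\sum_{j<J}4^{j-J}z_j\le2\bar\epsilon$. By (3),
$$\sum_{j<J}L_j\lesssim T\epsilon_T^2\sum_{j<J}\frac{\Lambda+J-j}{z_j}\lesssim\frac{T\epsilon_T^2\Lambda}{z_J}\lesssim T\bar\epsilon.$$
Since $J\le\lceil\log_2T\rceil$, the bound follows. ∎

## B Proofs of the closed-form bounds

**Proof of Theorem 2.** By Lemma 1, it suffices to show that
$$F_T(1)/\sqrt2\le T\epsilon_T\le\sqrt2\,F_T(k).$$

*Lower bound.* Let $(g,s)$ attain $F_T(1)$, and put $\epsilon=F_T(1)/T$. Set $\mu=0$ on $\mathcal A_g$ and $\mu=1$ elsewhere. Let $S$ consist of the $s$ residual arms of $g$ with the lowest degrees. All of them are in contention.

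A group that meets $S$ cannot be strictly contained in $\mathcal A_g$. So it is either one of the $m_g$ copies of $g$, or it has an arm outside $\mathcal A_g$, in which case its gaps on $S$ equal $1$. By (1),
$$sM(\epsilon;\mu)\le m_g/\epsilon+s\,d_{g,s}.$$
Hence $\Psi(\epsilon)\le\epsilon^2Tm_g/s+\epsilon^3Td_{g,s}\le2$, and (2) applies.

*Upper bound.* Put $\epsilon=F_T(k)/T$. We may assume $\epsilon<1$. Call an arm *popular* if $\deg(a)\ge k/(\epsilon^3T)$, and let $s_g$ be the number of unpopular arms in $\mathcal P_g$.

Suppose that $s_g\ge1$. For the pair $(g,s_g)$, the first and third terms in the definition of $F_T(k)$ exceed $\epsilon T$. The second term is therefore at most $\epsilon T$, which means
$$s_g\le\epsilon^2Tm_g.\tag{7}$$

Fix any $\mu$. Each group $g$ gives weight $1/(2k)$ to each of its arms. It gives a further weight $1/(2\epsilon s_g)$ to each unpopular arm of $\mathcal P_g$ that is $\epsilon$-optimal for $g$. Each part uses at most half of the group's budget, so this $x$ is feasible for $M(\epsilon;\mu)$.

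A popular arm receives at least $\deg(a)/(2k)\ge1/(2\epsilon^3T)$.

Now let $a\in\mathcal C(\epsilon;\mu)$ be unpopular, and let $h$ be a group for which it is $\epsilon$-optimal. Choose an inclusion-minimal arm set $\mathcal A_g$ with $a\in\mathcal A_g\subseteq\mathcal A_h$. Minimality gives $a\in\mathcal P_g$, and containment gives $\Delta_{g,a}\le\Delta_{h,a}\le\epsilon$. By (7), the copies of $g$ give $a$ a total weight of at least $m_g/(2\epsilon s_g)\ge1/(2\epsilon^3T)$.

Thus $\Psi(\epsilon)\ge1/2$, and (2) applies. ∎

**Proof of Corollary 3.** We always have $F_T(k)\le\sqrt{\kappa T}$. For the lower bound, take $g$ attaining $\kappa$ and $s=|\mathcal P_g|$. The condition $T\ge\kappa^3d^2$ is equivalent to $(T^2/d)^{1/3}\ge\sqrt{\kappa T}$. Since $m_g\le d$, we have $\kappa d\ge1$, so the condition also gives $T\ge\sqrt{\kappa T}$. Hence $F_T(1)\ge\sqrt{\kappa T}$. ∎

## C Proofs of the hardness and separation results

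**Proof of Lemma 7.** Put $\epsilon=\beta^{1/3}/n$, so that $\epsilon^3T=\beta/m$ and $\epsilon T=\beta^{1/3}n^{4/3}$. By (2), it suffices to show that $1/3\le\Psi(\epsilon)\le5$.

*Lower bound on $\Psi$.* Fix $\mu$. Call row $u$ *exposed* if it has a cell $c$ that is $\epsilon$-optimal for the owner of the row but not for its row helpers. Let $p_u$ be the largest mean in row $u$. For an exposed row and any arc $u\to v$,
$$\max(p_u,\mu_{w_u})>\mu_c+\epsilon\ge\max(p_u,\mu_{w_v}).$$
This forces $\mu_{w_u}>\mu_{w_v}$. The exposed rows thus induce no directed cycle, so there are at most $\beta$ of them.

Define $x$ as the sum of three parts:

- every helper gives $1/3$ to its guard;
- every helper gives $1/(3n\epsilon)$ to each of its $\epsilon$-optimal cells;
- every column helper gives $1/(3\beta)$ to each of its cells in an exposed row.

Each part uses at most a third of any group's budget, so $x$ is feasible.

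Every guard receives at least $m/3$. A cell that is $\epsilon$-optimal for a helper receives at least $m/(3n\epsilon)=m/(3\beta^{1/3})$. Any other cell in contention is $\epsilon$-optimal only for its owner. It then lies in an exposed row and receives at least $m/(3\beta)$. Hence $M(\epsilon;\mu)\ge m/(3\beta)$ for every $\mu$, and $\Psi(\epsilon)\ge1/3$.

*Upper bound on $\Psi$.* Let $I$ be a set of $\beta$ vertices of depth at most $h$, with map $\phi$. For $u\in I$, give mean $\phi(u)/(2h)$ to every cell of row $u$, and mean $(\phi(u)+1)/(2h)$ to $w_u$. Give mean $1$ to $w_0$ and mean $0$ to all other arms.

If $u\in I$ and $u\to v$, then $\mu_{w_v}\le\phi(u)/(2h)$, whether or not $v\in I$. So all cells of row $u$ are optimal for their owner. The set $S$ of the $n\beta$ cells in the rows of $I$ is therefore in contention.

The groups that meet $S$ are $\beta$ owners, $\beta m$ row helpers with gap $1/(2h)$ on $S$, and $nm$ column helpers with gap at least $1/2$ on $S$. By (1),
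$$M(\epsilon;\mu)\le\frac1{n\epsilon}+\frac{2mh}n+\frac{2m}\beta.$$
Multiplying by $\beta/m$ gives $\Psi(\epsilon)\le\beta^{2/3}/m+2\beta h/n+2\le5$. ∎

**Proof of Theorem 4.** Take a graph with $n_0\ge2$ vertices and independence number $\alpha$. Add vertices adjacent to all others until the number of vertices is a cube $n\le8n_0$. This does not change $\alpha$. Replace each edge by two opposite arcs and build the grid system, which takes polynomial time.

Acyclic sets are now exactly the independent sets, and they have depth $1$. Lemmas 1 and 7 give
$$\alpha^{1/3}n^{4/3}\lesssim\mathcal R_T\lesssim\alpha^{1/3}n^{4/3}\sqrt{\log n}.$$
If $\alpha\ge n_0^{1-\gamma}$, then $\mathcal R_T\gtrsim n^{5/3-\gamma/3}$. If $\alpha\le n_0^\gamma$, then $\mathcal R_T\lesssim n^{4/3+\gamma/3}\sqrt{\log n}$. By (5), for large $n_0$ these imply the first and second alternatives of the theorem, respectively. Hardness follows from Theorem 11.

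The two thresholds differ by a factor of order $k^{1/3-2\gamma}$. Taking $\gamma<\gamma'/2$ gives the last claim. ∎

**Proof of Theorem 5.** Let $n>1$ be a sixth power. Split $[n]$ into $\sqrt n$ ordered blocks of equal size. For $u\ne v$, put $u\to v$ if the block of $u$ is equal to or later than the block of $v$. Note that any two vertices are joined by an arc.

A set is acyclic exactly when it has at most one vertex in each block. Thus $\beta=\sqrt n$, and we may take $h=\sqrt n$. Lemmas 1 and 7 give $\mathcal R_T=\widetilde\Theta(n^{3/2})$.

*The quantity $\bar H_T^-$.* Let $S$ be the set of all cells. Then $H^1(S)\le3m/n$. The owners cover $S$, so $H^{2-}(S)\le1/n$. Hence $\bar H_T^-\le4n^{-1/3}$, and $T^{2/3}/(\bar H_T^-)^{1/3}\gtrsim n^{5/3}$.

*The quantity $\bar H_T^+$.* Fix any nonempty $S$ and a cover attaining $H^{2+}(S)$, with union $U$. Split $S$ into three parts: the guards $S_1$, the cells $S_2$ that belong to a helper contained in $U$, and the remaining cells $S_3$.

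Each guard lies in at least $m$ helpers, and each helper has one guard. So at least $m|S_1|$ groups meet $S$.

Each helper has $n$ cells and $m$ copies. So at least $m|S_2|/n$ groups meet $S$ and are contained in $U$.

If row $u$ meets $S_3$, then its owner belongs to the cover and $w_u\notin U$. If there were two such rows, joined by an arc $u\to v$, then the owner of $u$ would put $w_v$ in $U$, a contradiction. So $S_3$ lies in a single row, and it meets $m|S_3|$ column helpers.

One of the three parts has size at least $|S|/3$. Therefore $H^1(S)\ge m/3$ or $H^{2+}(S)\ge m/(3n)$. Since $(m/n)^{3/2}\sqrt T=m$, we obtain $\bar H_T^+\gtrsim m$. Hence $T^{2/3}/(\bar H_T^+)^{1/3}\lesssim n^{4/3}$. As $k\asymp n$, the theorem follows. ∎

## D Proof of the collaborative regret bound on Col-Greedy

By (6), all levels are accurate with probability at least $1-2/N^2$. The complementary event contributes $O(1)$ to the regret. We condition on a reward table for which all levels are accurate. This fixes the candidate sets, the ranks and the sets $Q_j$, so only the groups' random choices remain.

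For the analysis, let the algorithm run forever. Let $\tau_j$ be the first round in which, after step 1, every group has reached level $j$. Thus $\tau_0=1$.

**Claim.** *For each $j<J$, conditionally on the history before the pulls of round $\tau_j$, with probability at least $1-N^{-2}$,*
$$\tau_{j+1}-\tau_j\lesssim\log^4N+\frac{\log^3N}{z_j^3M(z_j;\mu)}.$$

*Proof.* If $Q_j$ is empty, then $\tau_{j+1}=\tau_j$, so assume it is not. From round $\tau_j$ on, the arms flagged at level $j$ are exactly those of $Q_j$. Below, "open" and "rank" refer to level $j$.

Let $r_a$ be the number of samples that $a\in Q_j$ is still missing, and let $D=\sum_ar_a$. These quantities never increase, and $D\le\bar D:=|\mathcal A|q_j\le N^{O(1)}$. Once $D=0$, every group reaches level $j+1$.

Let $i_g$ be the highest rank of an open arm of $g$, and let $\theta_g=z_j/z_{i_g}$ be its exploration probability. Set $\theta_g=0$ if $g$ has no open arm. The set of open arms only shrinks, so $\theta_g$ never increases. Write $M=M(z_j;\mu)$. Applying (1) and Lemma 8 to the set $O$ of open arms gives
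$$\sum_g\theta_g\ge\frac{z_jM|O|}8\ge\frac{z_jMD}{8q_j}.\tag{8}$$

*Progress in one round.* Consider a round $t\equiv j\pmod J$. Let $\lambda_a$ be the conditional expected number of pulls of an open arm $a$ in step 2. The groups randomize independently. By Lemma 10, $r_a$ decreases in expectation by at least $\frac12\min(\lambda_a,r_a)$.

Call $a$ *crowded* if $\lambda_a>r_a$. Let $D_{g,i}$ be the sum of $r_a$ over the open arms that have rank $i$ for $g$. Call a group with an open arm *blocked* if crowded arms account for at least half of $D_{g,i_g}$. This status is determined before the pulls of the round.

A group that is not blocked pulls an uncrowded open arm in step 2 with probability at least $\theta_g/2$. Consequently,
$$\mathbb E[\text{decrease of }D\mid\text{past}]\ge\frac14\sum_{g\text{ not blocked}}\theta_g.\tag{9}$$

*Groups are rarely blocked.* If $g$ is blocked and $i_g=i$, then $D_{g,i}$ loses at least a quarter of its value in expectation. Let $B_{g,i}$ count the completed rounds of this kind since $\tau_j$. Then $D_{g,i}(4/3)^{B_{g,i}}$ is a nonnegative supermartingale with initial value at most $\bar D$.

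At the start of any such round we have $D_{g,i}\ge1$. By Ville's inequality, $B_{g,i}$ ever exceeds an integer $b$ with probability at most $\bar D(3/4)^b$. Take a union bound over the at most $|\mathcal G|J$ pairs $(g,i)$. For a suitable $b=O(\log N)$, the event $\mathcal E$ that every group is blocked at most $Jb$ times then satisfies
$$\mathbb P(\mathcal E^c)\le\frac1{4N^2\bar D}.$$

*The missing samples halve in each window.* Let $W=Jb+\lceil64q_j/(z_jM)\rceil$. Starting at $\tau_j$, split time into windows of $JW$ rounds. Each window contains $W$ rounds congruent to $j$. Let $D^{(s)}$ be the value of $D$ after $s$ windows.

Let $Z$ be the sum of the right-hand side of (9) over these $W$ rounds of window $s+1$. By (9), $\mathbb EZ\le\mathbb ED^{(s)}$.

On $\mathcal E$, every group is unblocked in at least $W-Jb$ of these rounds. In each of them, its $\theta_g$ is at least its value at the end of the window. Applying (8) at the end of the window shows that, on $\mathcal E$,
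$$Z\ge\frac{W-Jb}4\cdot\frac{z_jMD^{(s+1)}}{8q_j}\ge2D^{(s+1)}.$$
Hence $\mathbb ED^{(s+1)}\le\frac12\mathbb ED^{(s)}+\frac1{4N^2}$.

For $s=\lceil\log_2(2N^2\bar D)\rceil$, this gives $\mathbb ED^{(s)}\le N^{-2}$. Since $D$ is an integer, $\tau_{j+1}-\tau_j\le sJW$ with probability at least $1-N^{-2}$. Finally, $s$, $J$ and $b$ are $O(\log N)$, and $q_j\lesssim z_j^{-2}\log N$. ∎

**Proof of Theorem 6.** We may assume $\ell\le J$, because $z_JT\le1$.

Consider a round $t\ge\tau_j$. No arm is open at a level below $j$, since every group has passed those levels. If step 2 is applied at a level $j'\ge j$ with rank $i$, then by Lemma 8 its expected cost is at most $2^{i-j'}z_i=z_{j'}\le z_j$. Step 3 costs at most $z_j$. So the conditional expected regret $y_{g,t}$ of each group in this round is at most $2z_j$. Therefore
$$\max_g\sum_{t\le T}y_{g,t}\le2\sum_{j<\ell}z_j(\tau_{j+1}-\tau_j)+2z_\ell T.$$
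By the Claim, this has the order stated in the theorem, except on an event of probability at most $J/N^2$. That event contributes at most $TJ/N^2\le1$ in expectation.

For a random variable $Y\in[0,1]$ we have $\mathbb Ee^Y\le e^{2\mathbb EY}$. Thus $\exp\sum_t(\Delta_{g,a_g(t)}-2y_{g,t})$ has expectation at most $1$ for each $g$. By Jensen's inequality,
$$\mathbb E\max_g\sum_{t\le T}\big(\Delta_{g,a_g(t)}-2y_{g,t}\big)\le\log|\mathcal G|.$$
This proves the first bound.

For the second, take the least $\ell\ge0$ with $z_\ell\le\epsilon_T\log^{3/2}N$. By (3),
$$\sum_{j<\ell}\frac1{z_j^2M(z_j;\mu)}\le T\epsilon_T^2\sum_{j<\ell}\frac1{z_j}\le\frac{2T\epsilon_T}{\log^{3/2}N}.$$
The regret is therefore $O(T\epsilon_T\log^{3/2}N+\log^4N)$, and Lemma 1 gives $T\epsilon_T\lesssim\mathcal R_T$. ∎

## E Helper results

The first result is the rounding theorem of [LST90], with groups as machines and required pulls as jobs.

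**Lemma 9** ([LST90]). *Let $Q\subseteq\mathcal A$, let $q$ be a positive integer, and let $c_{g,a}\in(0,1]$ for $a\in\mathcal A_g$. Suppose that some real $y\ge0$ satisfies $\sum_gy_{g,a}\ge q$ for all $a\in Q$ and $\sum_ac_{g,a}y_{g,a}\le L$ for all $g$. Then some integral $y\ge0$ satisfies the same constraints with $L+1$ in place of $L$.*

**Lemma 10.** *Let $X$ be a sum of independent Bernoulli variables with $\mathbb EX=\lambda$, and let $r\ge1$ be an integer. Then $\mathbb E\min(X,r)\ge\frac12\min(\lambda,r)$.*

*Proof.* By decreasing the success probabilities, we may assume $\lambda\le r$. Every integer $x\ge0$ satisfies
$$\min(x,r)\ge x-\frac{x(x-1)}{2r}.$$
This is clear for $x\le r$. For $x>r$ it is equivalent to $(x-r)^2+r^2\ge x$, which holds because $x-r$ and $r$ are positive integers. Since $\mathbb E[X(X-1)]\le\lambda^2$, we get $\mathbb E\min(X,r)\ge\lambda-\lambda^2/(2r)\ge\lambda/2$. ∎

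**Theorem 11** ([Zuc07]). *For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish graphs on $n_0$ vertices with independence number at least $n_0^{1-\gamma}$ from those with independence number at most $n_0^{\gamma}$.*
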